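\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\sm}{{\operatorname{sm}}}
\newcommand{\dsm}{{\operatorname{dsm}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar{\varepsilon}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{Sharp Generalisation Bounds for Diffusion Models:\\Score Stability without the Denoising Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

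\begin{document}
\maketitle

\begin{abstract}
Score stability measures how much a learned score function changes when one training example is resampled. Farghly, Rebeschini, Deligiannidis and Doucet showed that an algorithm with stability constant $\eps$ has expected generalisation gap at most $2\eps\sqrt{r+C_N}+\eps^2$. Here $r$ is the expected empirical score matching loss and $C_N$ is the part of the denoising loss that training cannot remove. We show that the constant $C_N$ is not needed. For any time-weighting with bounded density, the population score matching loss is $O(r+\eps^2+\eps)$, uniformly in the dimension, the sample size, the data distribution and the early stopping time. At a single noise level, the dimension enters through its fourth root instead of its square root. In both settings we determine the worst-case gap up to universal constants for all sufficiently small $\eps$ and all $r\ge\eps^2$, including an unavoidable logarithmic factor. For randomised algorithms, the linear term involves only the stability of the mean output. This improves the remainder that the framework gives for SGD from $N^{-1/2}$ to $N^{-1}$.
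\end{abstract}

\section{Introduction}

A diffusion model \citep{ho,song} learns a distribution $\nu$ on $\R^d$ by learning to undo the \emph{forward process}
\begin{equation*}
dX_t=-\alpha X_t\,dt+\sqrt2\,dW_t,\qquad X_0\sim\nu,\qquad t\in[0,T],
\end{equation*}
where $\alpha\ge0$. Reversing this process requires the score $\nabla\log p_t$ of the density of $X_t$. The quality of an estimate is measured by the population score matching loss $\ell_\sm$. Training has access only to a sample $S$ of size $N$, and so minimises an empirical loss $\hat\ell_\sm$. The unconstrained minimiser of $\hat\ell_\sm$ reproduces the training data \citep{pid}. One therefore wants to know which properties of a training algorithm keep $\ell_\sm-\hat\ell_\sm$ small.

\citet{frdd} proposed \emph{score stability} as such a property. Their main theorem shows that the output $\hat s$ of an algorithm with stability constant $\eps$ satisfies
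\begin{equation}\label{eq:old}
\E[\ell_\sm(\hat s)]-r\le 2\eps\sqrt{r+C_N}+\eps^2,\qquad r:=\E[\hat\ell_\sm(\hat s)].
\end{equation}
The \emph{denoising constant} $C_N$ is the expected minimum of the empirical denoising loss. It plays the role of the label noise in a regression problem. At noise variance $\sigma^2$, it can be of order $d/\sigma^2$.

A term of the form ``stability times noise level'' is natural in regression, where a stable algorithm can align its small changes with the label noise. Score matching has more structure, since the regression targets are the logarithmic gradients of the densities from which the inputs are drawn. We show that this structure limits the alignment, and we compute how much of it remains possible.

\subsection{Our contributions}
Our main result, Theorem~\ref{thm:main}, strengthens the generalisation theorem of \citet{frdd} for both the score matching and the denoising losses. It needs no assumption on the data distribution or the model class.

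\paragraph{Bounds without the denoising constant} Suppose that the time-weighting has density at most one, as does the weighting that controls the KL divergence. Then
\begin{equation*}
\E[\ell_\sm(\hat s)]-r\le 2\eps\sqrt r+\eps^2+11\,\eps\sqrt{\log\Big(e+\frac{r+\eps^2}{\eps}\Big)}.
\end{equation*}
In particular, $\E[\ell_\sm(\hat s)]\le 2r+O(\eps^2+\eps)$ with a universal constant. If the weighting is concentrated at one noise level $\sigma$, the linear term becomes $\eps\,(d\wedge\log 2N)^{1/4}/\sigma$. The corresponding term obtained from \eqref{eq:old} has exponent $1/2$.

\paragraph{Matching lower bounds} In both settings, our bound on the gap is optimal up to a universal factor when $\eps$ is small and $r\ge\eps^2$ (Corollary~\ref{cor:sharp}). Neither the logarithm nor the fourth root can be improved. Among weightings supported away from zero, a bound that is uniform in $d$, $N$ and $\nu$ holds if and only if the density is bounded.

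\paragraph{Randomised algorithms} The last term above depends only on the stability of the algorithm's mean output, which can be as small as the square of the score stability constant. For SGD this turns a remainder of order $N^{-1/2}$ into one of order $N^{-1}$ (Section~\ref{sec:app}).

\subsection{Related works}
The closest work is \citet{frdd}. To our knowledge, \eqref{eq:old} is the best bound previously available under score stability. \citet{dup25} independently split the population loss into the empirical loss, a denoising gap and a difference of denoising constants, and also observed that the last term has nonpositive mean. \citet{dup26} sharpen the passage from score error to sampling error and combine it with these generalisation results; that step is complementary to ours. Statistical rates for specified network classes are given by \citet{oko} and \citet{chak}, among others.

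In general stability theory \citep{be}, bounds that scale with the training loss are known for smooth losses \citep{ly}. As in \eqref{eq:old}, that loss includes the irreducible noise. Recent work of \citet{nn} gives optimal deviation bounds for uniformly stable algorithms, taking the stability of the loss as given. Our question concerns the earlier step from stability of the predictor to the expected gap. Averaging over the randomness of an algorithm before measuring stability goes back to \citet{eep} and is central to \citet{hrs}.

Our proofs borrow several tools. The paired supersample is the one used by \citet{sz}. We use the information--estimation identity of \citet{gsv} and the martingale description of posteriors that underlies stochastic localisation \citep{eldan,eam}. Our estimate at a single noise level is inspired by the inequality of \citet{os}, which bounds the total influence of a monotone Boolean function by the square root of its decision tree complexity. The lower bounds use a standard random coding argument, in the style of \citet{ppv}.

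\section{Background}

\subsection{Score matching losses}
We have $X_t\simeq\mu_tX_0+\sigma_tZ$, where $Z$ is standard Gaussian, $\mu_t=e^{-\alpha t}$ and $\sigma_t^2=(1-\mu_t^2)/\alpha$, with $\sigma_t^2=2t$ if $\alpha=0$. The signal-to-noise ratio $\beta_t=\mu_t^2/\sigma_t^2$ satisfies
\begin{equation}\label{eq:snr}
\tfrac{d}{dt}\log\beta_t=-2\sigma_t^{-2}.
\end{equation}
A \emph{time-weighting} is a finite nonzero measure $\tau$ on $(0,T]$. Write $s^\star(y,t)=\nabla\log p_t(y)$, and define
\begin{equation*}
\ell_\sm(s)=\int\E|s(X_t,t)-s^\star(X_t,t)|^2\,\tau(dt),\qquad
\ell_\dsm(s)=\int\E\Big|s(X_t,t)-\frac{\mu_tX_0-X_t}{\sigma_t^2}\Big|^2\tau(dt).
\end{equation*}
Given $S=(x_1,\dots,x_N)\sim\nu^{\otimes N}$, we define $\hat p_t$, $\hat\ell_\sm$ and $\hat\ell_\dsm$ by replacing $\nu$ with the empirical measure of $S$. The score is the conditional expectation of the denoising target given $X_t$. Hence
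\begin{equation*}
\ell_\dsm=\ell_\sm+C_\sm,\qquad \hat\ell_\dsm=\hat\ell_\sm+\hat C_\sm,
\end{equation*}
where $C_\sm=\ell_\dsm(s^\star)$ and $\hat C_\sm$ is its empirical version. We set $C_N=\E[\hat C_\sm]$.

\subsection{Score stability}
A score matching algorithm $A$ maps $S$ and an independent random seed to a function $\hat s=A(S)$ of $(y,t)$, jointly measurably. Let $S^i$ be $S$ with $x_i$ replaced by an independent $\tilde x\sim\nu$.

\begin{definition}[\citealp{frdd}]\label{def:stab}
The algorithm $A$ is \emph{score stable} with constant $\eps$ if, for each $i\in[N]$,
\begin{equation*}
\E_{S,\tilde x}\bigg[\inf_{(\hat s,\hat s^i)}\int\E\big[|\hat s(X_t,t)-\hat s^i(X_t,t)|^2\,\big|\,X_0=\tilde x,S,\tilde x\big]\tau(dt)\bigg]\le\eps^2,
\end{equation*}
where the infimum is over couplings of $A(S)$ and $A(S^i)$.
\end{definition}

We write
\begin{equation*}
r=\E[\hat\ell_\sm(\hat s)],\qquad G_\sm=\E[\ell_\sm(\hat s)-\hat\ell_\sm(\hat s)],\qquad G_\dsm=\E[\ell_\dsm(\hat s)-\hat\ell_\dsm(\hat s)].
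\end{equation*}
Theorem~3 of \citet{frdd} states that $|\E[\ell_\dsm(\hat s)]^{1/2}-\E[\hat\ell_\dsm(\hat s)]^{1/2}|\le\eps$ and that \eqref{eq:old} holds. Thus it bounds both $G_\sm$ and $|G_\dsm|$ by the right-hand side of \eqref{eq:old}. We assume throughout that $\E[\hat\ell_\dsm(\hat s)]<\infty$, as is needed for that bound to be finite.

\subsection{Other notation}
Let $\|\tau\|_\infty$ be the least $B\in(0,\infty]$ with $\tau(dt)\le B\,dt$; it is infinite if $\tau$ has no bounded density. We write $\MI$ for mutual information in nats, $\simeq$ for equality in law, and $\log_+=\max\{\log,0\}$. The relations $\lesssim$ and $\asymp$ hide universal constants only.

\section{Score stability and sharp generalisation bounds}

We first separate the sensitivity of an algorithm's output from that of its mean.

\begin{definition}
The algorithm $A$ is \emph{mean score stable} with constant $\beps$ if the deterministic algorithm $\bar A(S)=\E[A(S)\,|\,S]$ is score stable with constant $\beps$.
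\end{definition}

By Jensen's inequality one may always take $\beps=\eps$, so this is not an additional hypothesis. The quantity that replaces the denoising constant is
\begin{equation}\label{eq:K}
K_\tau=\min\bigg\{\|\tau\|_\infty,\ \int\frac{\sqrt{2d_t}}{\sigma_t^2}\,\tau(dt)\bigg\},\qquad d_t=\min\big\{d,\ \log 2N,\ \MI(X_0;X_t)\big\}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $A$ be score stable with constant $\eps$ and mean score stable with constant $\beps\le\eps$. Set $\gamma=\beps\sqrt{K_\tau}$. Then, for every $\nu$, $N$ and $\tau$,
\begin{equation}\label{eq:main}
G_\sm\le|G_\dsm|\le 2\eps\sqrt r+\eps^2+\min\bigg\{2\beps\sqrt{C_N},\ 11\,\gamma\sqrt{\log\Big(e+\frac{r+\eps^2}{\gamma}\Big)}\bigg\}.
\end{equation}
The second entry of the minimum is omitted if $K_\tau=\infty$, and is read as zero if $\gamma=0$.
\end{theorem}

The first entry shows that \eqref{eq:main} never exceeds $\sqrt2$ times the bound \eqref{eq:old}. The second entry is the main content of the theorem. Its logarithm can be traded for a multiplicative factor on $r$.

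\begin{corollary}\label{cor:oracle}
In the setting of Theorem~\ref{thm:main}, for every $\delta\in(0,1]$,
\begin{equation*}
\E[\ell_\sm(\hat s)]-(1+\delta)\,\E[\hat\ell_\sm(\hat s)]\lesssim\frac{\eps^2}{\delta}+\beps\sqrt{K_\tau\log(e/\delta)}.
\end{equation*}
\end{corollary}

\citet{frdd} simplify \eqref{eq:old} to a bound of this form with linear term $\eps\sqrt{C_\sm}$. One can do better with \eqref{eq:old} alone. The identity of \citet{gsv} and the trivial bound $d/\sigma_t^2$ give
\begin{equation*}
C_N\le\min\bigg\{\|\tau\|_\infty\log N,\ \int\frac{2d_t}{\sigma_t^2}\,\tau(dt)\bigg\}.
\end{equation*}
Even against this estimate, \eqref{eq:K} removes the factor $\log N$ from the first entry and replaces $2d_t$ by its square root in the second.

\paragraph{Proof summary} Up to an error $2\eps\sqrt r+\eps^2$, the gap is a correlation between the change in the mean output and the denoising residual. We view $S$ as a random choice of one point from each of $N$ pairs. Given a noisy observation, let $w_i$ be the posterior probability that it came from point $i$ of the $2N$. The main part of the correlation pairs the gradients $\nabla w_i$ with the first-order Fourier coefficients of the output, regarded as a function of the $N$ choices.

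These coefficients obey two bounds. Stability controls their sum of squares with weights $w_i$, and Bessel's inequality controls the unweighted sum. Using both replaces the denoising constant $\int\E\sum_i|\nabla w_i|^2/w_i\,d\tau$ with
\begin{equation*}
H(\lambda)=\int\E\sum_i\frac{|\nabla w_i|^2}{w_i+\lambda}\,\tau(dt).
\end{equation*}
The weights are martingales in the signal-to-noise ratio. It follows that each dyadic range of weights contributes only $O(K_\tau)$ to $H$. Large weights are controlled separately, by the error of the empirical score. The number of remaining ranges is the logarithm in \eqref{eq:main}. Appendices~\ref{app:post} and~\ref{app:upper} contain the proof.

\section{Lower bounds and the role of the time-weighting}

Let $\cG_d(\eps,\beps,r)$ be the supremum of $G_\sm$ over all $N$, all $\nu$ on $\R^d$, and all algorithms with stability constants $\eps,\beps$ and $\E[\hat\ell_\sm(\hat s)]\le r$. Let $\cG=\sup_d\cG_d$. The lower bound involves the largest average density of $\tau$ at resolution $d^{-1/2}$,
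\begin{equation*}
\kappa_d=\sup_{Q}\frac{\int_Q\sigma_t^{-2}\,\tau(dt)}{\int_Q\sigma_t^{-2}\,dt+d^{-1/2}},
\end{equation*}
where $Q$ ranges over compact subintervals of $(0,T]$, including single points.

\begin{theorem}\label{thm:lower}
There are universal constants $c>0$ and $d_0$ such that the following hold for every $\tau$.
\begin{enumerate}
\item[(i)] For all $d\ge1$ and $\eps,r>0$, we have $\cG_d(\eps,0,r)\ge2\eps\sqrt r+\eps^2$.
\item[(ii)] If $d\ge d_0$, $\kappa_d<\infty$, $0<\beps\le c\sqrt{\kappa_d}/\log d$ and $r\ge\beps^2$, then
\begin{equation*}
\cG_d(\beps,\beps,r)\ge c\,\beps\sqrt{\kappa_d\min\Big\{\sqrt d,\ \log\Big(e+\frac{r}{\beps\sqrt{\kappa_d}}\Big)\Big\}}.
\end{equation*}
This is achieved by a deterministic algorithm with $2^d\le N\le 2^dd\sqrt{\kappa_d}/(c\beps)$.
\end{enumerate}
\end{theorem}

Together, the two theorems determine the worst-case gap in the following settings.

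\begin{corollary}\label{cor:sharp}
Let $0<\beps\le\eps$ and $r\ge\eps^2$.
\begin{enumerate}
\item[(a)] If $B=\|\tau\|_\infty<\infty$ and $\beps$ is below a threshold depending only on $\tau$, then
\begin{equation*}
\cG(\eps,\beps,r)\asymp\eps\sqrt r+\beps\sqrt{B\log\Big(e+\frac r{\beps\sqrt B}\Big)}.
\end{equation*}
\item[(b)] If $\tau=\delta_t$, $d\ge d_0$ and $\beps\le c\,d^{1/4}/(\sigma_t\log d)$, then
\begin{equation*}
\cG_d(\eps,\beps,r)\asymp\eps\sqrt r+\frac{\beps}{\sigma_t}\min\bigg\{d^{1/2},\ d^{1/4}\sqrt{\log\Big(e+\frac{r\sigma_t}{\beps\,d^{1/4}}\Big)}\bigg\}.
\end{equation*}
\item[(c)] Suppose that $\tau$ is supported away from zero. A bound $\E[\ell_\sm(\hat s)]\le C(\E[\hat\ell_\sm(\hat s)]+\eps^2+\eps)$, with $C$ depending only on $\tau$, holds for all score stable algorithms if and only if $\|\tau\|_\infty<\infty$.
\end{enumerate}
\end{corollary}

The exponent of $\log N$ at a single noise level is also optimal. Take $\tau=\delta_t$, $\beps=\sqrt{\kappa_d}/d$ and $r=\beps^2$ in Theorem~\ref{thm:lower}(ii), with $d$ large. Then $\log N\asymp d$ and the gap is at least of order $\beps(\log N)^{1/4}/\sigma_t$, while $\beps\sqrt r+\beps^2$ is smaller by a factor of order $d$.

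\paragraph{Proof summary} We take $\nu$ uniform on a random code with $2^d$ points. As the noise decreases, the posterior passes from diffuse to concentrated within a window of width $O(d^{-1/2})$ in $\log\beta_t$. Rescaling the code moves this window to where $\tau$ is heaviest. The algorithms add one small term per training example to the true score; the simplest is the linearisation of the empirical score. They depend on $\nu$, which is permitted because Theorem~\ref{thm:main} applies to every pair $(\nu,A)$. See Appendix~\ref{app:lower}.

\section{Sampling and stochastic optimisation}\label{sec:app}

\subsection{Sampling error}
Let $q$ be the law obtained by running the reverse SDE with score $\hat s$ from a prior $p_{\rm prior}$ at time $T$ down to time $t_0>0$. Let $\tau$ be Lebesgue measure on $[t_0,T]$. Under the usual regularity conditions, $\KL(p_{t_0}\|q)\le\ell_\sm(\hat s)+\KL(p_T\|p_{\rm prior})$ \citep{songml}. Whenever this holds, Corollary~\ref{cor:oracle} gives
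\begin{equation*}
\E[\KL(p_{t_0}\|q)]\le 2\,\E[\hat\ell_\sm(\hat s)]+C(\eps^2+\beps)+\KL(p_T\|p_{\rm prior})
\end{equation*}
with $C$ universal. The dimension and the stopping time can affect the training loss and the stability constants, but they no longer multiply them.

\subsection{Faster rates from couplings of the parameters}
Couplings of optimisation trajectories usually bound the expected distance between two runs. A bound on the squared distance is then of the same order, because the runs may be far apart on a rare event. Mean score stability avoids the resulting loss of a square root.

\begin{corollary}\label{cor:sgd}
Let $A(S)=s_{\theta(S)}$, where $|s_\theta(y,t)-s_{\theta'}(y,t)|\le L(y,t)|\theta-\theta'|$ and $\int\E[L(X_t,t)^2|X_0=x]\,\tau(dt)\le\bar L^2$ for all $x\in\operatorname{supp}\nu$. Suppose that the outputs on any two adjacent datasets in $\operatorname{supp}\nu$ can be coupled so that $|\theta-\theta'|\le B_\theta$ almost surely and $\E|\theta-\theta'|\le\vartheta\le B_\theta$. Then
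\begin{equation*}
\E[\ell_\sm(\hat s)]-2\,\E[\hat\ell_\sm(\hat s)]\lesssim\big(\bar L^2B_\theta+\bar L\sqrt{K_\tau}\big)\vartheta.
\end{equation*}
\end{corollary}
\begin{proof}
We have $\E|\theta-\theta'|^2\le B_\theta\vartheta$ and $|\E s_\theta(y,t)-\E s_{\theta'}(y,t)|\le L(y,t)\vartheta$. Apply Corollary~\ref{cor:oracle} with $\delta=1$, $\eps^2=\bar L^2B_\theta\vartheta$ and $\beps=\bar L\vartheta$.
\end{proof}

The same information inserted in \eqref{eq:old} leaves a remainder of order $\bar L\sqrt{B_\theta C_N\vartheta}$. Consider SGD with clipping, weight decay, decaying step sizes and bounded initialisation. Under their smoothness and boundedness assumptions, \citet[proof of Proposition~11]{frdd} construct such a coupling with $\vartheta=O(N_Bk^{a}/N)$, where $N_B$ is the batch size, $k$ is the number of steps and $a<1$. With the other parameters fixed, the remainder therefore improves from $N^{-1/2}$ to $N^{-1}$. This is the dependence on $N$ that \citet{hrs} obtain for Lipschitz losses.

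\section{Conclusion and Future Work}
We have shown that score stability yields generalisation without the denoising constant, and we have found the worst-case gap for weightings with bounded density and for a single noise level. For other weightings in a fixed dimension, such as those on a sampler's grid, our upper and lower bounds need not match. We do not know whether $K_\tau$ can be replaced by a multiple of $\kappa_d$ in Theorem~\ref{thm:main}, which would settle all weightings at once. Our results are in expectation, and they take the stability constants as given. Estimating the mean stability of practical training algorithms is a natural next step.

\newpage
\appendix

\section{Posterior weights under Gaussian noise}\label{app:post}

Fix $z_1,\dots,z_M\in\R^d$, not necessarily distinct. Let $J$ be uniform on $[M]$, let $Y_t=\mu_tz_J+\sigma_tZ$, and let $w_i(y,t)=\prob(J=i\,|\,Y_t=y)$. Weights and their $y$-gradients are evaluated at $(Y_t,t)$. For $\lambda>0$ and a nonempty proper subset $B\subset[M]$, define
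\begin{equation*}
\Phi_\lambda(w)=\sum_i\lambda\log(1+w_i/\lambda),\qquad \Phi_B(w)=-q\log q-q'\log q',
\end{equation*}
where $q=\sum_{i\in B}w_i$ and $q'=\sum_{i\notin B}w_i$. Both functions are smooth and concave on $(0,\infty)^M$, and take values in $[0,1]$ on the simplex. For either one, set
\begin{equation*}
\cJ(t)=-\E\sum_{i,k}\partial_{ik}\Phi(w)\langle\nabla w_i,\nabla w_k\rangle.
\end{equation*}
Explicitly,
\begin{equation}\label{eq:J}
\cJ_\lambda(t)=\E\sum_i\frac{\lambda|\nabla w_i|^2}{(w_i+\lambda)^2},\qquad \cJ_B(t)=\E\frac{|\nabla q|^2}{q(1-q)}.
\end{equation}

\begin{lemma}\label{lem:diss}
For $\Phi=\Phi_\lambda$ or $\Phi_B$:
\begin{enumerate}
\item[(i)] $\frac d{dt}\E[\Phi(w)]=\cJ(t)$, and hence $\int_0^T\cJ(t)\,dt\le1$;
\item[(ii)] $\cJ(t)\le\sigma_t^{-2}\sqrt{2\min\{d,\MI(J;Y_t)\}}$ for every $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U_s=sz_J+W_s$, where $W$ is a Brownian motion independent of $J$. Then $(J,U_{\beta_t})\simeq(J,\mu_tY_t/\sigma_t^2)$. The posterior of $J$ given the path $U_{[0,s]}$ is $\varpi(s,U_s)$, where
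\begin{equation*}
\varpi_i(s,x)\propto\exp\big(\langle z_i,x\rangle-s|z_i|^2/2\big).
\end{equation*}
Put $m_s=\sum_i\varpi_iz_i$, so that $\nabla\varpi_i=\varpi_i(z_i-m_s)$. The innovation process $\tilde W_s=U_s-\int_0^sm_{s'}\,ds'$ is a Brownian motion in the filtration of $U$, and It\^o's formula gives $d\varpi_i=\langle\nabla\varpi_i,d\tilde W_s\rangle$. We will also use the identity of \citet{gsv},
\begin{equation}\label{eq:immse}
\int_0^\beta\E|z_J-m_s|^2\,ds=2\,\MI(J;U_\beta)\le2\log M.
\end{equation}

(i) The function $x\mapsto\Phi(\varpi(s,x))$ has bounded gradient, so the martingale term in It\^o's formula has mean zero. Therefore
\begin{equation*}
\frac d{ds}\E[\Phi(\varpi)]=\frac12\E\sum_{i,k}\partial_{ik}\Phi(\varpi)\langle\nabla\varpi_i,\nabla\varpi_k\rangle.
\end{equation*}
At $s=\beta_t$ we have $\langle\nabla w_i,\nabla w_k\rangle=\beta_t\sigma_t^{-2}\langle\nabla\varpi_i,\nabla\varpi_k\rangle$. The claim follows from \eqref{eq:snr}.

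(ii) Fix $\beta=\beta_t$. With $\varpi=\varpi(\beta,x)$, define
\begin{equation*}
\ell_i(x)=\Phi(\varpi)+\partial_i\Phi(\varpi)-\sum_k\varpi_k\partial_k\Phi(\varpi).
\end{equation*}
For $\Phi_\lambda$, this is $\lambda/(\varpi_i+\lambda)$ plus a term in $[0,1]$, so $\ell_i\in[0,2]$. For $\Phi_B$, it is $-\log q$ if $i\in B$ and $-\log q'$ otherwise, so
\begin{equation*}
\E(\ell_J-\tfrac12)^2\le2\max_{0<q\le1}q(\log q+\tfrac12)^2=8e^{-5/2}<1.
\end{equation*}
In both cases each $\ell_i$ is smooth and Lipschitz, and $\Var(\ell_J(U_\beta))\le1$.

The difference $\ell_i-\partial_i\Phi$ does not depend on $i$, and $\sum_i\nabla\varpi_i=0$. Differentiating the identity $\sum_i\varpi_i\ell_i=\Phi(\varpi)$ therefore gives $\sum_i\varpi_i\nabla\ell_i=0$. In other words,
\begin{equation}\label{eq:envelope}
\E[\nabla\ell_J(U_\beta)\,|\,U_{[0,\beta]}]=0.
\end{equation}
The same two facts give
\begin{equation}\label{eq:Jrep}
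\sigma_t^2\cJ(t)=-\beta\,\E\sum_i\langle\nabla\ell_i,\nabla\varpi_i\rangle=-\beta\,\E\langle\nabla\ell_J(U_\beta),z_J-m_\beta\rangle.
\end{equation}
By \eqref{eq:envelope}, we may replace $m_\beta$ in \eqref{eq:Jrep} with any integrable function of the path $U_{[0,\beta]}$.

First replace it with $U_\beta/\beta$. Gaussian integration by parts gives
\begin{equation*}
\sigma_t^2\cJ(t)=\E\langle\nabla\ell_J(U_\beta),W_\beta\rangle=\E\big[\ell_J(U_\beta)\,(|W_\beta|^2/\beta-d)\big]\le\sqrt{2d},
\end{equation*}
since the last factor has mean zero and variance $2d$.

Next replace it with $\beta^{-1}\int_0^\beta m_s\,ds$. The Clark--Ocone formula \citep{nua}, applied conditionally on $J$, reads
\begin{equation*}
\ell_J(U_\beta)=\E[\ell_J(U_\beta)\,|\,J]+\int_0^\beta\big\langle\E[\nabla\ell_J(U_\beta)\,|\,J,W_{[0,s]}],dW_s\big\rangle.
\end{equation*}
Let $\Xi=\int_0^\beta\langle z_J-m_s,dW_s\rangle$, which has mean zero given $J$. By the It\^o isometry,
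\begin{equation*}
\sigma_t^2\cJ(t)=-\int_0^\beta\E\langle\nabla\ell_J(U_\beta),z_J-m_s\rangle\,ds=-\E[\ell_J(U_\beta)\,\Xi]\le\E[\Xi^2]^{1/2}.
\end{equation*}
Finally, $\E[\Xi^2]=2\,\MI(J;Y_t)$ by \eqref{eq:immse}.
\end{proof}

\section{Proofs for the generalisation gap bounds}\label{app:upper}

\subsection{Reduction to a correlation}
Let $\tilde S=(x_{j,\varsigma})_{j\in[N],\,\varsigma\in\{\pm1\}}$ consist of $2N$ independent draws from $\nu$. Independently, take $u$ uniform on $\{\pm1\}^N$, $J$ uniform on $[N]$, and $Z$ standard Gaussian. Let $u'$ be $u$ with its $J$th sign reversed, and put
\begin{equation*}
S_u=(x_{j,u_j})_{j\in[N]},\qquad S=S_u,\qquad S'=S_{u'},\qquad Y=\mu_tx_{J,u_J}+\sigma_tZ,\qquad g=-Z/\sigma_t.
\end{equation*}
Thus $Y$ is a noised training point for $S$, whereas $S'$ is independent of $(Y,g)$. All score functions below are evaluated at $(Y,t)$. For random vectors indexed by $t$, write $\langle F,F'\rangle_\tau=\int\E\langle F,F'\rangle\,\tau(dt)$, with norm $\|\cdot\|_\tau$.

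Let $\tilde p_t$ be the noised empirical density of $\tilde S$, and set $\tilde s=\nabla\log\tilde p_t$ and $s_S=\nabla\log\hat p_t$. Then
\begin{equation}\label{eq:tower}
s^\star=\E[g\,|\,Y],\qquad\tilde s=\E[g\,|\,Y,\tilde S],\qquad s_S=\E[g\,|\,Y,\tilde S,u].
\end{equation}

For $F=g$ or $F=s_S$, we claim that
\begin{equation}\label{eq:tri}
\big|\,\|A(S')-F\|_\tau-\|A(S)-F\|_\tau\big|\le\eps.
\end{equation}
This is the argument of \citet{frdd}. Condition on $(S,S',J)$ and apply the triangle inequality under any coupling of the two outputs. The two conditional distances to $F$ do not depend on the coupling, so we may take the infimum over couplings. Now apply the triangle inequality in $L^2$ over $(S,S',J)$. Definition~\ref{def:stab} applies because, given $J=i$, the triple $(S',S,x_{J,u_J})$ has the law of $(S,S^i,\tilde x)$.

Taking $F=g$ shows that $\E[\ell_\dsm(\hat s)]<\infty$. Hence $C_\sm<\infty$, the mean $\bar A$ exists almost everywhere, and all norms below are finite. Define
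\begin{equation*}
a=A(S)-s^\star,\qquad b=A(S')-s^\star,\qquad v=s_S-s^\star,
\end{equation*}
and define $\bar a,\bar b$ in the same way from $\bar A$. Then
\begin{equation*}
\|a-v\|_\tau^2=r,\qquad R:=\|b\|_\tau^2=\E[\ell_\sm(\hat s)],\qquad\|\bar a-\bar b\|_\tau\le\beps.
\end{equation*}
By \eqref{eq:tower} and Pythagoras' theorem,
\begin{equation*}
\|g-s_S\|_\tau^2=C_N,\qquad\Delta:=\|v\|_\tau^2=C_\sm-C_N,\qquad\Delta':=\|s_S-\tilde s\|_\tau^2\le\Delta.
\end{equation*}
It follows that
\begin{equation}\label{eq:gap}
G_\dsm=G_\sm+\Delta=R+\Delta-r=\big(\|b-v\|_\tau^2-r\big)+2\langle\bar b,v\rangle_\tau.
\end{equation}
In particular, $G_\sm\le G_\dsm$. By \eqref{eq:tri} with $F=s_S$, the bracket has absolute value at most $2\eps\sqrt r+\eps^2$.

Independence of $S'$ and $(Y,g)$ gives $\langle\bar b,g-s^\star\rangle_\tau=0$, and \eqref{eq:tower} gives $\langle\bar a,g-s_S\rangle_\tau=0$. Therefore
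\begin{equation*}
\langle\bar b,v\rangle_\tau=\langle\bar a-\bar b,g-s_S\rangle_\tau.
\end{equation*}
This has absolute value at most $\beps\sqrt{C_N}$, which proves \eqref{eq:main} with the first entry of the minimum. For the second entry, split $g-s_S=(g-\tilde s)-(s_S-\tilde s)$ to obtain
\begin{equation}\label{eq:reduce}
|G_\dsm|\le2\eps\sqrt r+\eps^2+2\beps\sqrt{\Delta'}+2|\mathcal X|,\qquad\mathcal X:=\langle\bar a-\bar b,g-\tilde s\rangle_\tau.
\end{equation}

\subsection{The regularised denoising constant}
For $i=(j,\varsigma)$, let $w_i=\prob((J,u_J)=i\,|\,Y,\tilde S)$. Then $g-\tilde s=\nabla\log w_{J,u_J}$. Recall that
\begin{equation*}
H(\lambda)=\int\E\sum_i\frac{|\nabla w_i|^2}{w_i+\lambda}\,\tau(dt).
\end{equation*}

\begin{lemma}\label{lem:H}
We have $\Delta'\le K_\tau$. Moreover, for all $\lambda,\lambda'>0$,
\begin{equation*}
H(\lambda)\le\Delta/\lambda'+K_\tau\log_+(\lambda'/\lambda).
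\end{equation*}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:diss} conditionally on $\tilde S$, with $M=2N$. The conditional mutual information $\MI((J,u_J);Y\,|\,\tilde S)$ is at most $\log2N$, and at most $\MI((J,u_J,\tilde S);Y)=\MI(X_0;X_t)$. By Jensen's inequality, either quantity in \eqref{eq:J} therefore satisfies
\begin{equation}\label{eq:JK}
\int\E_{\tilde S}[\cJ(t)]\,\tau(dt)\le K_\tau.
\end{equation}

Write $\Av_u$ for the uniform average over $u\in\{\pm1\}^N$ with $(\tilde S,Y,t)$ held fixed. Let $q_u=\sum_jw_{j,u_j}$. The noised empirical density of $S_u$ is $2q_u\tilde p_t$, so $s_{S_u}-\tilde s=\nabla\log q_u$. Since $q_{-u}=1-q_u$,
\begin{equation}\label{eq:binary}
\Delta'=\int\E\Av_u\frac{2|\nabla q_u|^2}{q_u}\,\tau(dt)=\int\E\Av_u\frac{|\nabla q_u|^2}{q_u(1-q_u)}\,\tau(dt).
\end{equation}
For each fixed $u$, apply \eqref{eq:JK} with $B=\{(j,u_j):j\in[N]\}$. This gives $\Delta'\le K_\tau$.

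In the other direction, $q_u(1-q_u)\le1/4$ and $\nabla q_u=\frac12\sum_ju_j(\nabla w_{j,+}-\nabla w_{j,-})$. Hence \eqref{eq:binary} gives
\begin{equation*}
\Delta'\ge\int\E\sum_j|\nabla w_{j,+}-\nabla w_{j,-}|^2\,\tau(dt)\ge\int\E\sum_i|\nabla w_i|^2\,\tau(dt).
\end{equation*}
For the last step, the $2N$ vectors $\nabla w_i$ are exchangeable and sum to zero, so $\E\langle\nabla w_i,\nabla w_k\rangle\le0$ for $i\ne k$. We conclude that $H(\lambda')\le\Delta/\lambda'$.

Since $H$ is nonincreasing, this proves the claim for $\lambda\ge\lambda'$. For $\lambda<\lambda'$, we use \eqref{eq:JK} again:
\begin{equation*}
H(\lambda)-H(\lambda')=\int_\lambda^{\lambda'}\int\E_{\tilde S}[\cJ_z(t)]\,\tau(dt)\,\frac{dz}z\le K_\tau\log(\lambda'/\lambda).\qedhere
\end{equation*}
\end{proof}

\begin{lemma}\label{lem:fourier}
Let $\cE=R+\Delta+r$. For every $\lambda>0$, we have $\mathcal X^2\le(\beps^2+8\lambda\cE)H(\lambda)$.
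\end{lemma}

\begin{proof}
Fix $(\tilde S,Y,t)$. Define $f(u)=\bar A(S_u)(Y,t)-s^\star(Y,t)$ and $\hat f_j=\Av_u[u_jf(u)]$. Conditionally on $(J,u_J)=(j,\varsigma)$, the other signs remain independent and uniform. Therefore
\begin{equation*}
\E[\bar a-\bar b\,|\,\tilde S,Y,J=j,u_J=\varsigma]=2\varsigma\hat f_j.
\end{equation*}
This identity and Jensen's inequality give
\begin{equation}\label{eq:weighted}
\mathcal X=\int\E\sum_{j,\varsigma}\langle2\varsigma\hat f_j,\nabla w_{j,\varsigma}\rangle\,\tau(dt),\qquad
\int\E\sum_{j,\varsigma}4w_{j,\varsigma}|\hat f_j|^2\,\tau(dt)\le\beps^2.
\end{equation}
Under the same conditioning, a fair random choice between $u$ and $u'$ is uniform on $\{\pm1\}^N$. Together with Bessel's inequality $\sum_j|\hat f_j|^2\le\Av_u|f(u)|^2$, this yields
\begin{equation}\label{eq:bessel}
\int\E\sum_{j,\varsigma}4|\hat f_j|^2\,\tau(dt)\le8\int\E\Av_u|f(u)|^2\,\tau(dt)=4\big(\|\bar a\|_\tau^2+\|\bar b\|_\tau^2\big)\le8\cE.
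\end{equation}
Here we used $\|\bar a\|_\tau^2\le2r+2\Delta$ and $\|\bar b\|_\tau^2\le R$. Apply the Cauchy--Schwarz inequality with weights $w_{j,\varsigma}+\lambda$ to the expression for $\mathcal X$, and insert \eqref{eq:weighted} and \eqref{eq:bessel}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:oracle}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only the second entry of the minimum remains. If $K_\tau=0$, then $\nu$ is a point mass and $C_N=0$. So the case $\gamma=0$ is covered by the first entry. If $\cE=0$, then $G_\dsm=0$. We may thus assume $0<\gamma<\infty$ and $\cE>0$.

Set $x=\cE/\gamma$, $\lambda=\beps^2/(8\cE)$ and $\lambda'=\cE/K_\tau$. Then $\lambda'/\lambda=8x^2$, and Lemma~\ref{lem:H} gives $H(\lambda)\le K_\tau(1+2\log_+(3x))$. By Lemma~\ref{lem:fourier}, \eqref{eq:reduce} and $\Delta'\le K_\tau$,
\begin{equation}\label{eq:self}
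|G_\dsm|\le2\eps\sqrt r+\eps^2+\gamma\psi(x),\qquad\psi(x)=2+2\sqrt{2+4\log_+(3x)}.
\end{equation}
Since $\log_+(3x)\le3/2+x/4$, we have $\psi(x)\le2+2\sqrt{8+x}\le8+x/2$. By \eqref{eq:gap} and \eqref{eq:self},
\begin{equation*}
\cE=2r+G_\dsm\le3r+2\eps^2+8\gamma+\cE/2.
\end{equation*}
With $z=(r+\eps^2)/\gamma$, this implies $3x\le18z+48\le18(e+z)$. As $\log18<3$ and $\log(e+z)\ge1$, we obtain
\begin{equation*}
\psi(x)\le(2+2\sqrt{18})\sqrt{\log(e+z)}\le11\sqrt{\log(e+z)}.
\end{equation*}
Substituting this in \eqref{eq:self} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:oracle}]
For $\delta'\in(0,1]$ we have $\log(e+z)\le\log(e/\delta')+\delta'z$, and hence $\sqrt{\log(e+z)}\le\sqrt{\log(e/\delta')}+\delta'z$. Use this in \eqref{eq:main} with $\delta'=\delta/22$, together with $2\eps\sqrt r\le\delta r/2+2\eps^2/\delta$.
\end{proof}

\section{Proofs for the lower bounds}\label{app:lower}
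We keep the notation $a,v,R,\Delta$ of Appendix~\ref{app:upper}. In this section $r$ is the prescribed upper bound on the empirical loss $\|a-v\|_\tau^2$.

\subsection{Proof of Theorem~\ref{thm:lower}(i)}
Fix $N$ and $\rho\in(0,\sqrt r)$. Let $\nu$ be uniform on $\{ih\,e_1:i\in[M]\}$, where $e_1$ is a unit vector and $h>0$. Let $n(y,t)$ be the atom nearest to $y/\mu_t$. Then $\prob(n(X_t,t)\ne X_0)\le2e^{-h^2\beta_t/8}$, which tends to zero uniformly in $t\le T$ as $h\to\infty$. Using $n$ as a denoiser also gives
\begin{equation*}
\Delta\le C_\sm\le\int\mu_T^{-2}\beta_t^2\cdot2M^2h^2e^{-h^2\beta_t/8}\,\tau(dt)\lesssim\frac{M^2\tau((0,T])}{\mu_T^2h^2}\longrightarrow0.
\end{equation*}
With a uniform random sign $\chi$, define
\begin{equation*}
A(S)(y,t)=s^\star(y,t)+\frac{\chi\,e_1}{\sqrt{\tau((0,T])}}\big(\rho+\eps\,\mathbf 1\{n(y,t)\notin S\}\big).
\end{equation*}
Sharing $\chi$ between the two runs shows that $A$ is score stable with constant $\eps$. Its mean is $s^\star$, so $\beps=0$. As $h\to\infty$, its expected empirical loss tends to $\rho^2<r$. Its expected population loss equals $\rho^2+(2\rho\eps+\eps^2)(1-1/M)^N$. Let $h\to\infty$, then $M\to\infty$, and then $\rho\to\sqrt r$. \qed

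\subsection{A distribution with a sharp transition}
From now on $M=2^d$, $d\ge d_0$ and $\kappa=\kappa_d\in(0,\infty)$. For $\nu$ uniform on $M$ distinct points, let $\pi_i$ be the posterior probability of the $i$th point given $X_t$. Define
\begin{equation*}
D=\int\E\sum_i|\nabla\pi_i|^2\,\tau(dt),\qquad H_\eta=\int\E\sum_i\frac{|\nabla\pi_i|^2}{\pi_i+\eta}\,\tau(dt).
\end{equation*}
Both are at most $H_0=C_\sm$, and $D\le2H_\eta$ for $\eta\le1$.

\begin{lemma}\label{lem:code}
There is a universal constant $c_1>0$ such that the following hold for distributions of this form on $\R^d$.
\begin{enumerate}
\item[(a)] Every such distribution has $C_\sm\le6\kappa d$.
\item[(b)] Some such distribution has $D\ge c_1\kappa$.
\item[(c)] For each $\eta\in[10e^{-\sqrt d},1]$, some such distribution has $H_\eta\ge c_1\kappa\log(1/\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\mathrm{mmse}(s)=\E|z_J-m_s|^2$, in the notation of Appendix~\ref{app:post}. This function is nonincreasing, and $C_\sm=\int\sigma_t^{-2}\beta_t\,\mathrm{mmse}(\beta_t)\,\tau(dt)$. For $k\in\mathbb Z$, let $Q_k=\{t:\beta_t\in[2^k,2^{k+1}]\}$. By \eqref{eq:snr},
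\begin{equation*}
\int_{Q_k}\sigma_t^{-2}\,\tau(dt)\le\kappa\big(\tfrac12\log2+d^{-1/2}\big)\le\kappa.
\end{equation*}
On $Q_k$ we have $\beta_t\,\mathrm{mmse}(\beta_t)\le4\int_{2^{k-1}}^{2^k}\mathrm{mmse}(s)\,ds$. Summing over $k$ and using \eqref{eq:immse} gives $C_\sm\le8\kappa\log M\le6\kappa d$.

For (b) and (c), we first construct a code and then rescale it.

\emph{The code.} Draw $z_1,\dots,z_M$ independently from $N(0,I_d)$, and observe $Y=\sqrt\beta z_J+Z$. Let $k_i$ be the ratio of the densities of $N(\sqrt\beta z_i,I_d)$ and $N(0,(1+\beta)I_d)$ at $Y$. Then $\pi_J=k_J/\sum_ik_i$, and
\begin{equation*}
\log k_J=\frac d2\log(1+\beta)+\frac{|Y|^2}{2(1+\beta)}-\frac{|Z|^2}2.
\end{equation*}
This has mean $\frac d2\log(1+\beta)$ and variance $d\beta/(1+\beta)\le d$. Define $\beta_\pm$ by $1+\beta_\pm=4e^{\pm24/\sqrt d}$, so that the mean is $\log M\pm12\sqrt d$.

At $\beta_-$, Chebyshev's inequality gives $k_J\le Me^{-2\sqrt d}$ with probability at least $0.99$. The average $M^{-1}\sum_ik_i$ is the density of the joint law of the code and $Y$ with respect to the product of their marginals. It is therefore below $e^{-\sqrt d}$ with probability at most $e^{-\sqrt d}$.

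At $\beta_+$, we have $k_J\ge Me^{2\sqrt d}$ with probability at least $0.99$. Since $\E\sum_{i\ne J}k_i=M-1$, this sum exceeds $Me^{\sqrt d}$ with probability at most $e^{-\sqrt d}$.

The four failure probabilities sum to at most $0.1$. Hence there is a fixed code, with distinct points, for which
\begin{equation}\label{eq:transition}
\prob_{\beta_-}(\pi_J\le e^{-\sqrt d})\ge0.9,\qquad\prob_{\beta_+}(\pi_J\ge0.9)\ge0.9.
\end{equation}
Let $F_\lambda(x)$ be the value of $\E[\Phi_\lambda(\pi)]$ for this code at $\beta=e^{-2x}$. It is nondecreasing by the proof of Lemma~\ref{lem:diss}(i). It equals $\E[\phi(\pi_J/\lambda)]$, where $\phi(y)=y^{-1}\log(1+y)$ decreases from $1$ to $0$. The interval $I_0=[-\frac12\log\beta_+,-\frac12\log\beta_-]$ has length at most $C_0d^{-1/2}$ for a universal $C_0\ge1$. For $\lambda\in[10e^{-\sqrt d},1]$, \eqref{eq:transition} gives
\begin{equation}\label{eq:drop}
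\int_{I_0}F_\lambda'(x)\,dx\ge0.9\,\phi(0.1)-\big(0.1+0.9\,\phi(0.9)\big)>0.1.
\end{equation}

\emph{The rescaling.} Let $x(t)=-\frac12\log\beta_t$, so that $x'(t)=\sigma_t^{-2}$. For the code multiplied by $e^h$, Lemma~\ref{lem:diss}(i) gives $\cJ_\lambda(t)=\sigma_t^{-2}F_\lambda'(x(t)-h)$. Choose an interval $Q$ for which the ratio defining $\kappa$ is at least $\kappa/2$. Let $h$ be uniform on the interval $x(Q)-I_0$, whose length is $\int_Q\sigma_t^{-2}dt+|I_0|$. For any $f\ge0$, Fubini's theorem gives
\begin{equation}\label{eq:average}
\E_h\int\sigma_t^{-2}f(x(t)-h)\,\tau(dt)\ge\frac{\int_Q\sigma_t^{-2}\,\tau(dt)}{\int_Q\sigma_t^{-2}\,dt+|I_0|}\int_{I_0}f\ge\frac\kappa{2C_0}\int_{I_0}f.
\end{equation}
By \eqref{eq:J}, we have $D\ge\int\cJ_1\,d\tau$ and $H_\eta\ge\int_\eta^1\int\cJ_\lambda\,d\tau\,d\lambda/\lambda$. Apply \eqref{eq:average} with $f=F_1'$ for (b), and with $f=\int_\eta^1F_\lambda'\,d\lambda/\lambda$ for (c). By \eqref{eq:drop}, each claim holds for some $h$, with $c_1=1/(20C_0)$.
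\end{proof}

\subsection{Two additive algorithms}

\begin{lemma}\label{lem:alg}
Let $\nu$ be uniform on $M$ distinct points with $C_\sm<\infty$, and let $m=N/M\ge4$. Put $\zeta=e^{-m/24}C_\sm$.
\begin{enumerate}
\item[(a)] Some deterministic algorithm has squared stability constant at most $2D/m^2$, and satisfies
\begin{equation*}
R=D/m,\qquad\E[\hat\ell_\sm(\hat s)]\le8D/m^2+\zeta.
\end{equation*}
\item[(b)] For $\eta\in[1/M,1]$ and $\Gamma>0$, some deterministic algorithm has squared stability constant at most $\Gamma^2/H_\eta$, and satisfies
\begin{equation*}
R\le\frac{m\Gamma^2}{4\eta H_\eta},\qquad G_\sm\ge\Gamma-\frac{\Gamma^2}{H_\eta}-\frac{4H_\eta}m-\zeta.
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $i(j)\in[M]$ be the index of the $j$th training point. Given $(Y,J)$, the index $i(J)$ has law $\pi$. The other indices, and the index $i'$ of the replacement point, are independent of it and of each other, and are uniform.

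Put $L=\hat p_t/p_t=m^{-1}\sum_j\pi_{i(j)}$, so that $v=\nabla L/L$. The law of $(S,Y)$ has density $L$ with respect to $\nu^{\otimes N}\otimes p_t$. Write $\E_0$ for expectation under this product law. Since $\sum_i\nabla\pi_i=0$,
\begin{equation}\label{eq:gradL}
\int\E_0|\nabla L|^2\,\tau(dt)=D/m.
\end{equation}
Given $(Y,J,i(J))$, the sum $\sum_{j\ne J}\pi_{i(j)}$ has independent terms in $[0,1]$ and mean $(N-1)/M\ge3m/4$. By Chernoff's bound, it is below $m/2$ with probability at most $e^{-m/24}$. As $v=\E[g-s^\star\,|\,Y,S]$, Jensen's inequality gives
\begin{equation}\label{eq:bad}
\int\E_0\Big[\frac{|\nabla L|^2}L\mathbf 1_{L<1/2}\Big]\tau(dt)=\|v\mathbf 1_{L<1/2}\|_\tau^2\le\|(g-s^\star)\mathbf 1_{L<1/2}\|_\tau^2\le\zeta.
\end{equation}
Together with \eqref{eq:gradL}, this shows that $\Delta\le2D/m+\zeta$.

(a) Take $A(S)=s^\star+\nabla L$. Then $R=D/m$ by \eqref{eq:gradL}. Since $\nabla\pi_{i'}$ is centred given $Y$, the squared stability constant is at most
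\begin{equation*}
m^{-2}\|\nabla\pi_{i(J)}-\nabla\pi_{i'}\|_\tau^2=m^{-2}\int\E\sum_i(\pi_i+M^{-1})|\nabla\pi_i|^2\,\tau(dt)\le2D/m^2.
\end{equation*}
The expected empirical loss equals $\int\E_0[(L-1)^2|\nabla L|^2/L]\,\tau(dt)$. Under $\E_0$ and given $Y$, write $L-1=\sum_j\xi_j$ with $\xi_j=(\pi_{i(j)}-1/M)/m$. The pairs $(\xi_j,\nabla\xi_j)$ are independent and centred, with $|\xi_j|\le1/m$ and $N\E_0[\xi_1^2\,|\,Y]\le1/m$. Expanding the product and using the Cauchy--Schwarz inequality gives
\begin{equation*}
\E_0[(L-1)^2|\nabla L|^2\,|\,Y]\le\big(m^{-2}+3m^{-1}\big)\E_0[|\nabla L|^2\,|\,Y].
\end{equation*}
The event $L\ge1/2$ therefore contributes at most $8D/m^2$ to the empirical loss. Its complement contributes at most $\zeta$, by \eqref{eq:bad}.

(b) Let $\vartheta=\Gamma/(2H_\eta)$, $\varphi_i=\vartheta\nabla\pi_i/(\pi_i+\eta)$ and $\bar\varphi=M^{-1}\sum_i\varphi_i$. Take
\begin{equation*}
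A(S)=s^\star+\sum_{j=1}^N(\varphi_{i(j)}-\bar\varphi).
\end{equation*}
We have $\|\varphi_{i(J)}\|_\tau^2\le\vartheta^2H_\eta$ and $\|\varphi_{i'}\|_\tau^2\le\vartheta^2H_\eta/(M\eta)\le\vartheta^2H_\eta$. Set $V=\|\varphi_{i'}-\bar\varphi\|_\tau^2$ and $V'=\|\varphi_{i(J)}-\bar\varphi\|_\tau^2$. The squared stability constant is at most
\begin{equation*}
\|\varphi_{i(J)}-\varphi_{i'}\|_\tau^2=V+V'\le4\vartheta^2H_\eta=\Gamma^2/H_\eta.
\end{equation*}
By conditional independence, $R=NV\le m\vartheta^2H_\eta/\eta$ and $\|a\|_\tau^2=(N-1)V+V'$. Since $g-s^\star=\nabla\log\pi_{i(J)}$ is centred given $Y$,
\begin{equation*}
\langle a,v\rangle_\tau=\langle a,g-s^\star\rangle_\tau=\int\E\sum_i\langle\varphi_i,\nabla\pi_i\rangle\,\tau(dt)=\Gamma/2.
\end{equation*}
Thus $G_\sm=R-\|a-v\|_\tau^2=\Gamma+V-V'-\Delta$. The claim follows from $V'\le\Gamma^2/H_\eta$ and $\Delta\le4H_\eta/m+\zeta$.
\end{proof}

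\subsection{Proof of Theorem~\ref{thm:lower}(ii)}
Set $\gamma=\beps\sqrt\kappa$ and $\Lambda=\min\{\sqrt d,\log(e+r/\gamma)\}$. Both choices of $m$ below satisfy $m\ge m_0$, where
\begin{equation*}
m_0:=\sqrt{c_1\kappa}/\beps\ge c^{-1}\sqrt{c_1}\log d.
\end{equation*}
Take $c$ small enough that $m_0\ge18$ and $6de^{-m/24}\le c_1/m^2$ for all $m\ge m_0$. Lemma~\ref{lem:code}(a) then gives $\zeta\le c_1\kappa/m^2$. Fix a universal $\Lambda_0\ge2$ such that $6\sqrt{c_1y/2}\,e^{y/2}\le e^y-e$ for all $y\ge\Lambda_0$.

\emph{Case $\Lambda\le\Lambda_0$.} Take $\nu$ from Lemma~\ref{lem:code}(b) and $N=\lceil3M\sqrt D/\beps\rceil$, so that $3\sqrt D/\beps\le m\le4\sqrt D/\beps$. The algorithm of Lemma~\ref{lem:alg}(a) is score stable with constant $\beps$. Its expected empirical loss is at most $9D/m^2\le\beps^2\le r$, and
\begin{equation*}
G_\sm\ge\frac Dm-\frac{9D}{m^2}\ge\frac D{2m}\ge\frac{\sqrt{c_1}}8\gamma\gtrsim\gamma\sqrt\Lambda.
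\end{equation*}

\emph{Case $\Lambda>\Lambda_0$.} Set $\eta=e^{-\Lambda/2}$. Then $\eta\ge e^{-\sqrt d/2}\ge\max\{10e^{-\sqrt d},1/M\}$. Take $\nu$ from Lemma~\ref{lem:code}(c), so that $H_\eta\ge c_1\kappa\Lambda/2\ge c_1\kappa$. Put
\begin{equation*}
\Gamma=\gamma\sqrt{c_1\Lambda/2}\le\beps\sqrt{H_\eta},\qquad N=\lceil20MH_\eta/\Gamma\rceil.
\end{equation*}
Then $H_\eta/\Gamma\ge m_0$ and $20H_\eta/\Gamma\le m\le21H_\eta/\Gamma$. The algorithm of Lemma~\ref{lem:alg}(b) is score stable with constant $\beps$, and
\begin{equation*}
G_\sm\ge\Gamma-\Gamma/18-5H_\eta/m\ge\Gamma/2\gtrsim\gamma\sqrt\Lambda.
\end{equation*}
Since its gap is positive, its expected empirical loss is at most
\begin{equation*}
R\le6\Gamma/\eta\le\gamma(e^\Lambda-e)\le r.
\end{equation*}

In both cases $D$ and $H_\eta$ are at most $6\kappa d$, so $1\le m\lesssim d\sqrt\kappa/\beps$. This gives the stated range of $N$, after decreasing $c$ if necessary. \qed

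\subsection{Proof of Corollary~\ref{cor:sharp}}
The right-hand side of \eqref{eq:main} is nondecreasing in $r$ and $K_\tau$. The upper bounds in (a) and (b) follow from $K_\tau\le\|\tau\|_\infty$ and, for $\tau=\delta_t$, from $K_\tau\le\sqrt{2d}/\sigma_t^2$ and $C_N\le d/\sigma_t^2$. For the lower bounds, $\cG_d$ is nondecreasing in its arguments. It is therefore at least half the sum of the two bounds in Theorem~\ref{thm:lower}. For $\tau=\delta_t$ we have $\kappa_d=\sqrt d/\sigma_t^2$, which proves (b).

For the other parts, we note that $\kappa_d$ increases to $\|\tau\|_\infty$. Clearly $\kappa_d\le\|\tau\|_\infty$. Conversely, if $\sup_d\kappa_d=B'<\infty$, then $\sigma_t^{-2}\tau(dt)\le B'\sigma_t^{-2}dt$ on every compact interval, and hence as measures.

To prove (a), set $n=\sqrt B/\beps$ and $d=\lceil n^2\rceil$. For $\beps$ small enough, $\kappa_d\ge B/2$ and Theorem~\ref{thm:lower}(ii) applies. Write $\Lambda'=\log(e+r/(\beps\sqrt B))$. For $n\ge2$,
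\begin{equation*}
\Lambda'=\log(e+nr/B)\le\log(e+n)+r/B\le\sqrt d+r/B.
\end{equation*}
Hence $\beps\sqrt{B\Lambda'}\le\beps\sqrt{B\min\{\sqrt d,\Lambda'\}}+\eps\sqrt r$. By Theorem~\ref{thm:lower}, each term on the right is at most a universal multiple of $\cG_d(\eps,\beps,r)$.

In (c), sufficiency is Corollary~\ref{cor:oracle}. If $\|\tau\|_\infty=\infty$, then $\kappa_d\to\infty$, and each $\kappa_d$ is finite because $\tau$ is supported away from zero. For each $d\ge d_0$ and all small $\eps\le1$, Theorem~\ref{thm:lower}(ii) gives an algorithm with stability constant $\eps$, empirical loss at most $\eps^2$ and population loss at least $c\eps\sqrt{\kappa_d}$. Any admissible constant therefore satisfies $C\ge c\sqrt{\kappa_d}/3$ for all $d\ge d_0$, which is impossible. \qed

\end{document}
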